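# Which Penalties Can Nonconvex Stochastic ADMM Split? An Exact Criterion, and Failure for Total Variation and the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ADMM for minimizing $F(x)+r(Ax-c)$, where $F$ is a smooth nonconvex loss, possibly a nested expectation, $r$ is a finite convex penalty, and $A$ is arbitrary. We determine exactly when a penalty parameter proportional to the smoothness of $F$ guarantees convergence: the proximal map of $x\mapsto r(Ax-c)$ must be Lipschitz in the shift $c$. Under this condition, stochastic nested ADMM needs $\mathcal O(\epsilon^{-3})$ samples online and $\mathcal O(N+\sqrt N\epsilon^{-2})$ for finite sums. The condition fails for isotropic total variation and for an overlapping group lasso in four variables. For each of these we construct a single loss on which ADMM, with any fixed penalty parameter and proximal matrix, has a bounded run that stays away from stationarity.

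## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbf R^d,\,y\in\mathbf R^n}\ F(x)+r(y)\quad\text{s.t.}\quad Ax-y=c,\qquad F(x)=\mathbf E_{\xi_2}f_{2,\xi_2}\big(\mathbf E_{\xi_1}f_{1,\xi_1}(x)\big).\tag{1}$$

A sum of penalties $\sum_jr_j(A_jx-c_j)$ takes this form after stacking the $A_j$. In the finite sum case $\xi_i$ is uniform on $N_i$ values, and we write $N=2N_1+N_2$.

## 2 Motivation and Previous Works

Wang (2019) proposed ADMM for nested problems in order to reach the complexity of Zhang and Xiao (2019) when the proximal map of the whole penalty is expensive. His analysis allows $A$ to have full column rank, but it recovers the multiplier $z$ from $A^Tz$ by a pseudoinverse. This requires $z\in\operatorname{range}A$, which is not guaranteed for the tall matrices of structured penalties. The question of which penalties can safely be split therefore remains.

The standard nonconvex theory assumes surjectivity or a range inclusion (Li and Pong, 2015; Wang, Yin and Zeng, 2019; Themelis and Patrinos, 2020). Li and Pong also give a cycle with an injective matrix and a nonconvex penalty. Zhang and Luo (2020) handle polyhedral constraints by modifying the algorithm. Xie et al. (2026) prove local convergence for polyhedral penalties.

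The closest work is Lin et al. (2026). They prove an $\mathcal O(\epsilon^{-2})$ bound for fixed-parameter ADMM under a sufficient condition, subtransversality at KKT points, and they construct a nonconvergent instance with a Stiefel constraint. We know of no earlier condition on an individual penalty that is both necessary and sufficient.

## 3 Contribution

We attach to $(r,A)$ a number $\chi\in[0,\infty]$, the *shift modulus*.

- A rule of the form $\rho\ge CL$ makes ADMM converge for all losses and shifts if and only if $\chi<\infty$ (Theorem 5.1). The necessity holds for every finite convex penalty, with no structural assumption.
- For isotropic total variation and for an overlapping group lasso, one fixed loss defeats all choices of parameters, with $c=0$ and starting points in one bounded set (Theorem 5.2).
- When $\chi<\infty$, the sample complexities stated by Wang (2019) hold without any rank assumption (Theorem 6.4).

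## 4 Assumptions and Notations

1. $r:\mathbf R^n\to\mathbf R$ is convex, and $A\in\mathbf R^{n\times d}$ is arbitrary.
2. A pair $(F,c)$ is *$L$-admissible* if $\nabla F$ is $L$-Lipschitz and $\Phi_*=\inf_x\{F(x)+r(Ax-c)\}$ is finite.
3. In Section 6.1 only, each $f_{i,\xi_i}$ is $\ell_i$-Lipschitz with an $L_i$-Lipschitz derivative, and the samples of $f_1$, $f_1'$ and $\nabla f_2$ have variance at most $\sigma^2$. Here $f_i=\mathbf Ef_{i,\xi_i}$, and differences of Jacobians are measured in the Frobenius norm.

All other norms are Euclidean or spectral, and $\|x\|_H^2=x^THx$.

**Definition 4.1.** The residual of an iterate is given by
$$\operatorname{res}_k^2=\|\nabla F(x^k)-A^Tz^k\|^2+\operatorname{dist}(-z^k,\partial r(y^k))^2+\|Ax^k-y^k-c\|^2 .$$
An output is *$\epsilon$-stationary* if its expected squared residual is at most $\epsilon^2$. A run *fails* if it is bounded and $\inf_{k\ge1}\operatorname{res}_k>0$.

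**Definition 4.2.** Let
$$\hat x(w,c)=\arg\min_x\Big\{r(Ax-c)+\tfrac12\|x-w\|^2\Big\}.$$
The *shift modulus* is
$$\chi=\sup_{w,\ c\ne c'}\frac{\|\hat x(w,c)-\hat x(w,c')\|}{\|c-c'\|}.$$

The algorithm never evaluates $\hat x$.

## 5 Main Result

Fix $\rho>0$ and $H\succeq0$ with $P=H+\rho A^TA\succ0$. From $(x^0,z^0)$, ADMM iterates

$$\begin{aligned}
y^{k+1}&=\arg\min_y\ r(y)+\langle z^k,y\rangle+\tfrac\rho2\|Ax^k-y-c\|^2,\\
x^{k+1}&=\arg\min_x\ \langle v^k-A^Tz^k,x\rangle+\tfrac\rho2\|Ax-y^{k+1}-c\|^2+\tfrac12\|x-x^k\|_H^2,\\
z^{k+1}&=z^k-\rho(Ax^{k+1}-y^{k+1}-c).
\end{aligned}\tag{2}$$

This is the iteration of Wang (2019) for problem (1), without a proximal term in $y$, since that step is already a proximal map of $r$. In the stochastic method, $v^k$ estimates $\nabla F(x^k)$.

There are two deterministic versions, $v^k=\nabla F(x^{k+\iota})$ with $\iota\in\{0,1\}$. The case $\iota=0$ is *linearized* ADMM. The case $\iota=1$ is *exact* ADMM, which minimizes the augmented Lagrangian plus the proximal term and is well defined when $P\succ LI$. Taking $\iota=1$ and $H=0$ gives the classical method.

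Write $H=\rho H_0$, and let $\alpha>0$ and $\beta$ be the smallest and largest eigenvalues of $H_0+A^TA$.

**Theorem 5.1 (Exact criterion).** Fix $r$, $A$, $H_0$ and $\iota$.

(a) Suppose $\chi<\infty$, $L\ge1$ and
$$\rho\ge 2000\,(1+\beta\chi^2)L/\alpha.\tag{3}$$
Then $\sum_k\operatorname{res}_k^2<\infty$ for every $L$-admissible pair and every starting point.

(b) Suppose $C\ge4/\alpha$ and
$$\chi^2>\Gamma(C):=d\,(18C+288\,d\beta C^2).$$
Then there are $L\ge1$ and an $L$-admissible pair, with $F\in C^\infty$, on which ADMM with $\rho=CL$ has a failing run. If $r$ is positively homogeneous, $L$ can be any prescribed positive number.

Thus some rule $\rho\ge CL$ guarantees convergence for all $L\ge1$ exactly when $\chi<\infty$. If $r$ is a norm and $\chi=\infty$, no pair $(\rho,L)$ is safe: apply (b) with $C\ge\rho/L$ and smoothness constant $\rho/C$.

For two standard penalties the loss need not depend on the parameters. The first is isotropic total variation on a grid with at least three rows and three columns,
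$$r(Ax)=\sum_{i,j}\big\|(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij})\big\|,\tag{TV}$$
where differences leaving the grid are omitted. The second is the overlapping group lasso
$$r(Ax)=\|(x_1,x_2)\|+\|(x_1,x_3)\|+|x_4|.\tag{GL}$$
In both cases $A$ lists the arguments of the norms. In (GL) it has full column rank.

**Theorem 5.2 (One loss for all parameters).** Take (TV) or (GL), $c=0$, and any $L>0$. There is a compactly supported $F$ with $L$-Lipschitz gradient that has the following property. For every $\rho>0$ and $H\succeq0$ with $P\succ0$, linearized ADMM has a failing run with $\|x^k\|\le1$ and $\|z^k\|\le\operatorname{Lip}(r)+1$ for all $k$. The same holds for exact ADMM, with the same $F$, whenever $P\succ LI$.

We first give a formula for $\chi$. The graph of $\partial r$ is parametrized by
$$u\mapsto(y,p)=(\operatorname{prox}_ru,\ u-\operatorname{prox}_ru).$$
The map $\operatorname{prox}_r$ is a nonexpansive gradient of a convex function. Where it is differentiable, its derivative $J$ is therefore symmetric with $0\preceq J\preceq I$. Call $u$ *regular* if $J$ exists and $J+AA^T(I-J)$ is invertible, and put
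$$X_u=A^T(I-J)\big(J+AA^T(I-J)\big)^{-1}.$$
If $r$ is $C^2$ near $y$ with Hessian $W$ at $y$, then $J=(I+W)^{-1}$, the point is regular, and
$$X_u=(I+A^TWA)^{-1}A^TW.\tag{4}$$

**Lemma 5.3 (Formula for the modulus).** $\chi=\sup\{\|X_u\|:u\text{ regular}\}$.

*Proof.* Define the Lipschitz map $\Theta(x,u)=(x+A^Tp,\ Ax-y)$. By optimality, $x=\hat x(w,c)$ if and only if $\Theta(x,u)=(w,c)$ for some $u$. So $\Theta$ is onto and has convex fibers. Preimages of bounded sets are bounded, because $\hat x$ and $\partial r$ are bounded on bounded sets.

The map $\Theta$ has an invertible derivative at $(x,u)$ exactly when $u$ is regular. Such a point is isolated in its fiber, hence is the whole fiber, and preimages of nearby points are close to it. Inverting the derivative shows that $\hat x$ is differentiable at $\Theta(x,u)$ with $\partial_c\hat x=X_u$. Thus $\chi\ge\chi':=\sup\|X_u\|$.

By Rademacher's theorem and the area formula (Evans and Gariepy, 1992), $\Theta$ maps the remaining points to a null set. So for almost every $w$, the map $x(c)=\hat x(w,c)$ has a derivative of norm at most $\chi'$ almost everywhere. It remains to exclude a singular part of the derivative.

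Fix such a $w$ and select multipliers $p(c)$. They are locally bounded and continuous almost everywhere. Since $x(c)=w-A^Tp(c)$, monotonicity of $\partial r$ gives
$$\|x(c+h)-x(c)\|^2\le-\langle p(c+h)-p(c),h\rangle.\tag{5}$$
In particular $x(\cdot)$ is continuous. For a smooth compactly supported $\zeta\ge0$,
$$\int\zeta(c)\|x(c+h)-x(c)\|^2dc\le\int\big(\zeta(c)-\zeta(c-h)\big)\langle p(c),h\rangle\,dc=\mathcal O(\|h\|^2).$$
The difference quotient criterion gives $x(\cdot)\in W^{1,2}_{\rm loc}$. Its weak derivative agrees almost everywhere with the classical one, so $x(\cdot)$ is $\chi'$-Lipschitz. Continuity in $w$ extends this to every $w$. ∎

**Remark 5.4.** The modulus is finite in each of the following cases.

- *$A$ is surjective.* Then $\hat x(w,c)=A^+c+\hat x(w-A^+c,0)$.
- *$\nabla r$ is $L_r$-Lipschitz.* Cocoercivity adds $-\|p(c+h)-p(c)\|^2/L_r$ to the right side of (5), so $\chi^2\le L_r/4$.
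- *$r$ is piecewise linear-quadratic.* Only finitely many $J$ occur.
- *$r$ is a sum of functions of single coordinates.* Then $X_u$ is a limit of matrices (4) with positive diagonal $W$. These are blocks of $(\hat A^TD\hat A)^{-1}\hat A^TD$ with $\hat A=[A;I]$. For a matrix of full column rank, this expression is bounded over all positive diagonal $D$ (Stewart, 1989).

## 6 Finite Shift Modulus

Assume the hypotheses of Theorem 5.1(a), but let the vectors $v^k$ be arbitrary. Translating $r$ leaves $\chi$ unchanged, so take $c=0$. Put $\mu=\rho\alpha$, $\Lambda=\rho\beta$ and $\gamma=1+\beta\chi^2$. Then (3) reads $\gamma L\le\mu/2000$.

Set $x^{-1}=x^0$ and $v^{-1}=A^Tz^0$, and define
$$e^k=v^k-\nabla F(x^k),\quad \Delta_k=x^k-x^{k-1},\quad a_k=Ax^{k-1}-y^k,\quad p^k=\rho a_k-z^{k-1}.$$
The optimality conditions of (2) give $p^k\in\partial r(y^k)$, $z^k=-p^k-\rho A\Delta_k$ and $A^Tz^k=v^{k-1}+H\Delta_k$. The last identity also holds for $k=0$. Hence, for $k\ge1$,
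$$A^Tp^k=-v^{k-1}-P\Delta_k=-v^{k-2}-H\Delta_{k-1}+\rho A^Ta_k,\tag{6}$$
$$\delta_k:=p^{k+1}-p^k=\rho(A\Delta_k+a_{k+1}),\qquad y^{k+1}-y^k=A\Delta_k-(a_{k+1}-a_k).\tag{7}$$
We also use the notation
$$\begin{aligned}
u_k&=v^{k-1}-v^{k-2},&m_k&=\langle\delta_k,y^{k+1}-y^k\rangle\ge0,\\
S_k&=\|\Delta_{k-1}\|_H^2+\rho\|a_k\|^2,&T_k&=\|\Delta_k-\Delta_{k-1}\|_H^2+\rho\|a_{k+1}-a_k\|^2.
\end{aligned}$$
By Cauchy–Schwarz, for all vectors $\Delta$ and $a$,
$$\|H\Delta-\rho A^Ta\|_{P^{-1}}^2\le\|\Delta\|_H^2+\rho\|a\|^2.\tag{8}$$

**Lemma 6.1 (Bound on the dual increments).** For $k\ge1$,
$$\|A^T\delta_k+u_k\|\le\sqrt{\Lambda T_k},\qquad S_{k+1}-S_k+T_k+2m_k=-2\langle u_k,\Delta_k\rangle.\tag{9}$$

*Proof.* By (6), $A^T\delta_k+u_k=-H(\Delta_k-\Delta_{k-1})+\rho A^T(a_{k+1}-a_k)$, and (8) gives the inequality. Substituting this expression and (7) into $m_k$ gives
$$m_k=-\langle u_k,\Delta_k\rangle-\langle H(\Delta_k-\Delta_{k-1}),\Delta_k\rangle-\rho\langle a_{k+1}-a_k,a_{k+1}\rangle,$$
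which is the identity. ∎

The identity is the residual monotonicity of He and Yuan (2015), with an error term. We combine it with the Lagrangian and twice a gap function, a device of Zhang and Luo (2020). Lin et al. (2026) also add a residual to their potential, and (10) below plays the role of their subtransversality. Define
$$\begin{aligned}
\mathcal L_k&=F(x^{k-1})+r(y^k)+\langle p^k,a_k\rangle,\\
G_k&=\min_x\Big\{r(Ax)-r(y^k)-\langle p^k,Ax-y^k\rangle+\tfrac12\|x-x^{k-1}\|^2\Big\}\ge0,\\
V_k&=\mathcal L_k+2G_k+53\gamma S_k,\qquad E_k=\|\Delta_k\|_P^2+\rho\|a_{k+1}\|^2.
\end{aligned}$$

**Lemma 6.2 (Point convergence).** For every $K\ge1$,
$$\frac15\sum_{k=1}^KE_k\le V_1-\Phi_*+\frac{2\cdot10^5\gamma^2}{\mu}\sum_{k=-1}^{K-1}\|e^k\|^2 .$$

*Proof.* Write the minimizer in $G_k$ as $x^{k-1}+h_k$. With $w=x^{k-1}+A^Tp^k$, this minimizer is $\hat x(w,0)$, while $x^{k-1}=\hat x(w,a_k)$. Therefore
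$$\|h_k\|\le\chi\|a_k\|.\tag{10}$$

Smoothness, the inequality $r(y^{k+1})-r(y^k)\le\langle p^k,y^{k+1}-y^k\rangle+m_k$, and (6)–(7) give
$$\mathcal L_{k+1}-\mathcal L_k\le-\|\Delta_k\|_P^2+\tfrac L2\|\Delta_k\|^2-\langle e^{k-1},\Delta_k\rangle+m_k+\langle\delta_k,a_{k+1}\rangle.$$
Testing $G_{k+1}$ at $x^{k-1}+h_k$ and using $p^k\in\partial r(y^k)$ gives
$$G_{k+1}-G_k\le m_k-\langle\delta_k,a_k\rangle-\langle A^T\delta_k+\Delta_k,h_k\rangle+\tfrac12\|\Delta_k\|^2.$$

Put
$$\omega_k=\big(\|e^{k-1}\|+\|e^{k-2}\|+L\|\Delta_{k-1}\|+L\|\Delta_k\|\big)/\sqrt\mu,$$
so that $\|u_k\|+\|\Delta_k\|\le\sqrt\mu\,\omega_k$. Dropping the index on $E$, $T$ and $\omega$, we obtain from (7), (9) and (10)
$$\begin{aligned}
-\|\Delta_k\|_P^2+\langle\delta_k,a_{k+1}-2a_k\rangle&\le-E/2+2\sqrt{2ET},\\
(L/2+1)\|\Delta_k\|^2+\|e^{k-1}\|\|\Delta_k\|&\le2\omega\sqrt E,\\
\|A^T\delta_k+\Delta_k\|\,\|h_k\|&\le\sqrt\gamma\,(\sqrt T+\omega)(\sqrt E+\sqrt T),\\
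S_{k+1}-S_k&\le-T-2m_k+2\omega\sqrt E.
\end{aligned}$$
The total coefficient of $m_k$ in $V_{k+1}-V_k$ is $3-106\gamma<0$. Hence, by Young's inequality,
$$\begin{aligned}
V_{k+1}-V_k&\le-\tfrac12E-51\gamma T+5\sqrt{\gamma ET}+2\omega\sqrt{\gamma T}+110\gamma\omega\sqrt E\\
&\le-\tfrac14E+24201\gamma^2\omega^2.
\end{aligned}\tag{11}$$

For a lower bound on the potential, let $h=h_{K+1}$ and $S=S_{K+1}$. Smoothness gives
$$\mathcal L_{K+1}+G_{K+1}\ge\Phi_*-\langle\nabla F(x^K)+A^Tp^{K+1},h\rangle-\tfrac L2\|h\|^2.$$
Here $\|h\|\le\sqrt{\gamma S/\Lambda}$ by (10), and $\|\nabla F(x^K)+A^Tp^{K+1}\|\le\sqrt\Lambda(\omega_K+\sqrt S)$ by (6) and (8). So the right side is at least $\Phi_*-3\gamma S-\omega_K^2$, and $V_{K+1}\ge\Phi_*-\omega_K^2$.

Summing (11) now gives $\frac14\sum E_k\le V_1-\Phi_*+25000\gamma^2\sum\omega_k^2$. Finally,
$$\sum_{k=1}^K\omega_k^2\le\frac8\mu\sum_{k=-1}^{K-1}\|e^k\|^2+\frac{8L^2}{\mu^2}\sum_{k=1}^KE_k,\qquad \frac{2\cdot10^5\gamma^2L^2}{\mu^2}\le\frac1{20}.\qquad∎$$

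**Lemma 6.3 (Stationary point convergence).** There are constants $C_0$ and $C_1$, independent of $K$ and of $v^0,v^1,\dots$, such that
$$\sum_{k=1}^K\big(\operatorname{res}_k^2+\|\Delta_k\|^2\big)\le C_0+C_1\sum_{k=0}^{K-1}\|e^k\|^2.\tag{12}$$

*Proof.* The three parts of $\operatorname{res}_k$ are at most
$$(L+\Lambda)\|\Delta_k\|+\|e^{k-1}\|,\qquad \rho\|A\Delta_k\|,\qquad \|a_k\|+\|A\Delta_k\|.$$
The quantities $V_1$, $a_1$ and $e^{-1}$ are determined by the problem and the starting point. Apply Lemma 6.2. ∎

*Proof of Theorem 5.1(a).* If $\iota=0$, then $e^k=0$ for $k\ge0$. If $\iota=1$, then $\|e^k\|^2\le L^2E_{k+1}/\mu$ for $k\ge0$. These errors contribute at most $\frac1{20}\sum E_k$ in Lemma 6.2, so $\sum E_k$ and $\sum\|e^k\|^2$ are finite. In both cases (12) finishes the proof. ∎

### 6.1 Mini-Batch and SARAH/SPIDER Estimators

We use the nested form (Zhang and Xiao, 2019) of the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018).

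When $q$ divides $k$, compute estimates $Y^k$, $Z_1^k$, $Z_2^k$ of $f_1(x^k)$, $f_1'(x^k)$, $\nabla f_2(Y^k)$ from independent batches of size $B$, or exactly in the finite sum case. Otherwise draw independent batches of size $b$ and set
$$\begin{aligned}
Y^k&=Y^{k-1}+f_{1,\mathcal S}(x^k)-f_{1,\mathcal S}(x^{k-1}),\\
Z_1^k&=Z_1^{k-1}+f'_{1,\mathcal B_1}(x^k)-f'_{1,\mathcal B_1}(x^{k-1}),\\
Z_2^k&=Z_2^{k-1}+\nabla f_{2,\mathcal B_2}(Y^k)-\nabla f_{2,\mathcal B_2}(Y^{k-1}),
\end{aligned}$$
where a batch subscript denotes an average. Let $v^k=(Z_1^k)^T\bar Z_2^k$, where $\bar Z_2^k$ is the projection of $Z_2^k$ onto the ball of radius $\ell_2$. Output an iterate chosen uniformly from $1,\dots,K$.

**Theorem 6.4 (Total sampling complexity).** Under Assumption 3 and the hypotheses of Theorem 5.1(a), the output is $\epsilon$-stationary after $K=\mathcal O(\epsilon^{-2})$ iterations with suitable batch sizes. The number of samples is $\mathcal O(\epsilon^{-4})$ for plain mini-batches ($q=1$), $\mathcal O(\epsilon^{-3})$ for the online recursive estimator, and $\mathcal O(N+\sqrt N\epsilon^{-2})$ for finite sums.

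*Proof.* Since $\|\nabla f_2\|\le\ell_2$ and the projection is nonexpansive,
$$\|e^k\|\le\ell_2\|Z_1^k-f_1'(x^k)\|+\ell_1\|Z_2^k-\nabla f_2(Y^k)\|+\ell_1L_2\|Y^k-f_1(x^k)\|.$$
Within an epoch the three errors are martingales, and $\|Y^k-Y^{k-1}\|\le\ell_1\|\Delta_k\|$. Adding the variances of their increments gives
$$\mathbf E\|e^k\|^2\le\frac{c_1}B+\frac{c_2}b\sum_{i=q\lfloor k/q\rfloor+1}^k\mathbf E\|\Delta_i\|^2 .$$
Here $c_2=3\ell_2^2L_1^2+6\ell_1^4L_2^2$, while $c_1=3\sigma^2(\ell_2^2+\ell_1^2+\ell_1^2L_2^2)$ online and $c_1=0$ for finite sums. The errors $e^k$ are bounded, so all these expectations are finite by (12).

Take $b=1+\lceil C_1c_2q\rceil$. The terms in $\Delta_i$ are then absorbed by the left side of (12), and the expected squared residual of the output is at most $C_0/K+C_1c_1/B$. Choose $K$ and $B$ of order $\epsilon^{-2}$.

The online cost is $\mathcal O(\lceil K/q\rceil B+Kb)$, which gives the first two bounds with $q=1$ and $q=\lceil\sqrt B\rceil$. For finite sums, replace $B$ by $N$ in the cost and take $q=\lceil\sqrt N\rceil$. ∎

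## 7 Large Shift Modulus

We show that a large $\|X_u\|$ lets a small amount of negative curvature destabilize ADMM. We then build a loss that is stable at one scale and unstable at a larger one, and find a run caught between the two.

Fix $C\ge4/\alpha$ and a regular point $u=\bar y+\bar p$ with derivative $J$, such that $X=X_u$ satisfies $\|X\|^2>\Gamma(C)$. For $\operatorname{Re}t>0$ put
$$W(t)=(I-J)\big(J+t(I-J)\big)^{-1},\qquad Q(t)=A^TW(t)A.$$
For real $t>0$ put $R(t)=(I+Q(t))^{-1}$. Then $R(t)=I-X(t)A$, where
$$X(t)=R(t)A^TW(t)=A^T(I-J)\big(J+t(I-J)+AA^T(I-J)\big)^{-1}.$$
By regularity, $X(t)$ and $R(t)$ extend smoothly to $t=0$. Since $W'=-W^2$, we have $R'(t)=X(t)X(t)^T$. Thus
$$R(t)=R(0)+tXX^T+\mathcal O(t^2),\qquad 0\preceq R(0)\preceq I.\tag{13}$$

One ADMM step $(x,z)\mapsto(x^+,z^+)$ is described by
$$\begin{gathered}
p=-z+\rho(Ax-y-c),\qquad p\in\partial r(y),\\
v+A^Tp+P(x^+-x)=0,\qquad z^+=-p-\rho A(x^+-x),
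\end{gathered}\tag{14}$$
where $v$ is the gradient of the loss at $x$ or at $x^+$. The *tangent iteration* is (14) with $c=0$ and with the graph of $\partial r$ replaced by the monotone subspace $\{(Jw,(I-J)w):w\in\mathbf R^n\}$.

**Lemma 7.1 (Linear stability).** There are a unit vector $\phi$ and numbers $\nu\ge0$, $L\ge1$ and $\theta\in(0,L]$ with $R(0)\phi=\nu\phi$ and $\theta\nu<1$, for which the following holds. Let $\rho=CL$, and let $\mathcal T_\vartheta$ be the tangent iteration for the quadratic loss with Hessian $D_\vartheta=I-\vartheta\phi\phi^T$. Then:

- $\mathcal T_0$ has spectral radius less than $1$;
- $\mathcal T_\theta$ has an eigenvalue larger than $1$, and none of modulus $1$.

If $r$ is $C^2$ near $\bar y$, then also $L\le2d\|\nabla^2r(\bar y)\|/\|X\|^2$.

*Proof. Choice of constants.* Some vector $\phi$ in an orthonormal eigenbasis of $R(0)$ has $g:=\|X^T\phi\|\ge\|X\|/\sqrt d$. Let $\nu$ be its eigenvalue, and put
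$$\nu_t=\phi^TR(t)\phi,\qquad\theta=(\nu+tg^2/2)^{-1}.$$
Since $\|XX^T\phi\|\le\sqrt d\,g^2$, the expansion (13) lets us fix $t>0$ so small that
$$\theta\ge\tfrac12,\qquad\theta^{-1}+tg^2/3\le\nu_t\le3/\theta,\qquad\|R(t)\phi\|^2\le2d\nu_t^2.\tag{15}$$
This works whether or not $\nu=0$. Put $L=2\theta$ and $\rho=CL$, so that $P\succeq4LI$. In the $C^2$ case, (4) gives $XX^T\preceq\|\nabla^2r(\bar y)\|R(0)$. Hence $L\le2/\nu\le2\|\nabla^2r(\bar y)\|/g^2$, which proves the last claim.

*Characteristic equation.* Let $|\lambda|\ge1$ with $\lambda\ne1$, and put $s=1-1/\lambda$, so $\operatorname{Re}s>0$. Substituting $(x^+,z^+)=\lambda(x,z)$ in the tangent iteration gives $y+(s/\rho)p=(1+s)Ax$, and therefore $p=(1+s)W(s/\rho)Ax$. It follows that an eigenvector has $x\neq0$, and that $\lambda$ is an eigenvalue of $\mathcal T_\vartheta$ exactly when
$$M_\vartheta(\lambda)=D_\vartheta+(\lambda-1)(P+\iota D_\vartheta)+(1+s)Q(s/\rho)$$
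is singular.

*Stability of $\mathcal T_0$.* By regularity, the system $x+A^Tp=w$, $Ax=y$ has a unique solution with $(y,p)$ in the tangent subspace, and this solution has $x=R(0)w$. Taking $w=0$ excludes the eigenvalue $1$.

Suppose that $\lambda\ne1$ is an eigenvalue with $|\lambda|\ge1$. Relations (6)–(9) use only the update equations and monotonicity. They therefore apply to the real and imaginary parts of the run generated by an eigenvector. Along this run, for $k\ge2$,
$$\Delta_k=\lambda\Delta_{k-1}\ne0,\quad u_k=\Delta_{k-1+\iota},\quad S_{k+1}=|\lambda|^2S_k,\quad T_k=|\lambda-1|^2S_k.$$
So (9) gives $|\lambda-1|^2S_k\le-2\operatorname{Re}\langle u_k,\Delta_k\rangle$.

If $\iota=1$, the right side is negative, which is impossible. If $\iota=0$, we get $S_k\le\|\Delta_{k-1}\|^2$, because $-2\operatorname{Re}\lambda\le|\lambda-1|^2$. But (6), (8) and $P\succeq4I$ give
$$\sqrt{S_k}\ge\|P\Delta_k+\Delta_{k-1}\|_{P^{-1}}\ge\tfrac32\|\Delta_{k-1}\|,$$
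again a contradiction.

*Instability of $\mathcal T_\theta$.* Take $s=\rho t\le4C/g^2<1/2$ and $\lambda=1/(1-s)$. Then $\lambda-1\le2s$, and
$$M_\theta(\lambda)\preceq(1+s)(I+Q(t))+4s\rho\beta I-\theta\phi\phi^T.$$
By (15), $\theta-1/\nu_t\ge t\theta^2g^2/9$. Testing with $w=R(t)\phi$ gives
$$\frac{w^TM_\theta(\lambda)w}{\nu_t^2}\le\frac{1+s}{\nu_t}+8d\beta\rho s-\theta\le t\theta^2\Big(2C+32d\beta C^2-\frac{g^2}9\Big)<0 .$$
For real $\lambda>1$ the matrix $M_\theta(\lambda)$ is symmetric, and it is positive definite for large $\lambda$. It is therefore singular at some $\lambda>1$.

*Removing eigenvalues of modulus one.* The strict inequality survives a small decrease of $\theta$ with $L$ and $\rho$ fixed. The function $\vartheta\mapsto\det(\mathcal T_\vartheta\otimes\mathcal T_\vartheta-I)$ is rational and nonzero at $0$, so it has finitely many zeros. It vanishes whenever $\mathcal T_\vartheta$ has an eigenvalue of modulus $1$. Decrease $\theta$ slightly to avoid these zeros. ∎

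The next lemma is a connectedness argument in the spirit of Ważewski's principle. It needs only uniform closeness of maps, which matters because $\operatorname{prox}_r$ need not be differentiable throughout a neighborhood of $u$.

**Lemma 7.2 (An orbit between two scales).** Let $\mathcal T_*$ be a continuous map of a Euclidean space whose only fixed point is $0$. Suppose that:

- near $0$, it equals a linear map of spectral radius less than $1$;
- it differs by a bounded map from a linear map $\mathcal U$ that has an eigenvalue outside the unit circle and none on it.

Then there are a closed ball $\mathbb B$ and $\delta>0$ such that every continuous $\mathcal T$ with $\sup_{\mathbb B}\|\mathcal T-\mathcal T_*\|\le\delta$ has an orbit $(w_k)\subset\mathbb B$ with $\|w_{k+1}-w_k\|\ge\delta$ for all $k$.

*Proof.* Split $w=w_s+w_u$ along the stable and unstable subspaces of $\mathcal U$. Choose norms in which $\mathcal U$ contracts the first by a factor $1-\eta$ and expands the second by a factor $1+\eta$, for some $\eta\in(0,1)$. There is $D>0$ that bounds both components of $\mathcal T-\mathcal U$ whenever $\sup\|\mathcal T-\mathcal T_*\|\le1$.

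For such maps, every orbit that enters $O=\{|w_u|>2D/\eta\}$ tends to infinity. Every other orbit eventually stays in $\{|w_s|,|w_u|\le2D/\eta\}$. Let $\mathbb B$ be a ball about $0$ containing this set.

Let $U\subset\mathbb B$ be a small open ball about $0$, in a norm for which $\mathcal T_*$ is a linear contraction on $U$. Choose $\delta\le1$ so small that $\|\mathcal T_*w-w\|\ge2\delta$ on $\mathbb B\setminus U$, and that every $\delta$-perturbation of $\mathcal T_*$ maps $U$ into $U$.

Extend $\mathcal T-\mathcal T_*$ outside $\mathbb B$ by radial retraction. The points whose orbits enter $U$, and those whose orbits enter $O$, form two disjoint nonempty open sets. By connectedness, some orbit enters neither. A tail of this orbit lies in $\mathbb B\setminus U$ and has the required property. ∎

**Lemma 7.3 (Local failure).** Let $L$ be as in Lemma 7.1, and let $A\bar x-c=\bar y$. There is a smooth $f$, bounded below, with $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f\|\le L$, and there is a neighborhood $\mathcal N$ of $(CL,CLH_0)$, with the following property. For all sufficiently small $\kappa>0$ and all parameters $(\rho,H)\in\mathcal N$, ADMM on
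$$F_\kappa(x)=-\langle A^T\bar p,x-\bar x\rangle+\kappa^2f\big((x-\bar x)/\kappa\big)$$
has a failing run within distance $\mathcal O(\kappa)$ of $(\bar x,\bar y,-\bar p)$, uniformly over $\mathcal N$.

*Proof.* Take a smooth $\psi:\mathbf R\to\mathbf R$ that vanishes near $0$, with $0\le\psi''\le1$ and with $\psi''=1$ outside $[-1,1]$. Put
$$f(x)=\tfrac12\|x\|^2-\theta\psi(\phi^Tx),$$
and let $\mathcal T_*$ be the tangent iteration for $f$. It equals $\mathcal T_0$ near $0$. It differs from $\mathcal T_\theta$ by a bounded map, because $\nabla f(x)-D_\theta x$ is bounded.

A fixed point of $\mathcal T_*$ satisfies $Ax=y$ and $x+A^Tp=\theta\psi'(\phi^Tx)\phi$. Hence $x=\theta\nu\psi'(\phi^Tx)\phi$. Since $\theta\nu<1$ and $|\psi'(t)|\le|t|$, we get $x=0$, and regularity then gives $p=z=0$. So Lemma 7.2 applies.

Now write ADMM for $F_\kappa$ in the coordinates $(x-\bar x,\ z+\bar p)/\kappa$. It is (14) with loss $f$, with $c=0$, and with the graph of $\partial r$ replaced by the pairs $(y,p)=(J_\kappa(w),\,w-J_\kappa(w))$, where
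$$J_\kappa(w)=\frac{\operatorname{prox}_r(u+\kappa w)-\bar y}{\kappa}\longrightarrow Jw$$
uniformly on bounded sets. Since $\langle y,p\rangle\ge0$ and $y+p/\rho=Ax-z/\rho$, the vector $w=y+p$ stays bounded for $(x,z)\in\mathbb B$. Therefore
$$\big(J+(I-J)/\rho\big)w=Ax-z/\rho+o(1).$$
It follows that the rescaled ADMM map converges to $\mathcal T_*$ uniformly on $\mathbb B$ as $(\kappa,\rho,H)\to(0,CL,CLH_0)$.

Lemma 7.2 gives a run in $\mathbb B$ whose steps are bounded below. If its residuals tended to zero along a subsequence, a limit point would be a KKT point, hence a fixed point of the continuous ADMM map. This contradicts the lower bound on the steps, so the run fails.

Finally, cut $\psi''$ off to zero outside a large interval. This does not affect runs in $\mathbb B$, and it makes $f$ bounded below. ∎

*Proof of Theorem 5.1(b).* Lemma 5.3 supplies a regular $u$ with $\|X_u\|^2>\Gamma(C)$. Apply Lemma 7.3 with $\bar x=0$ and $c=-\bar y$. The pair is admissible, because $\bar p\in\partial r(\bar y)$ gives
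$$F_\kappa(x)+r(Ax-c)\ge r(\bar y)+\kappa^2f(x/\kappa).$$
If $r$ is positively homogeneous, then for every $\tau>0$ the substitution
$$(x,y,z;\ c,F,\rho,H)\mapsto\big(\tau x,\tau y,z;\ \tau c,\ \tau F(\cdot/\tau),\ \rho/\tau,\ H/\tau\big)\tag{16}$$
preserves (14) and divides $L$ by $\tau$. So $L$ can be prescribed. ∎

## 8 Total Variation and Group Lasso

**Lemma 8.1 (Degenerating points).** For (TV) and (GL) there is a smooth curve $x_\eta$, defined for small $\eta\ge0$, such that no group of $Ax_\eta$ vanishes. At $\bar y=A(\eta^2x_\eta)$ with small $\eta>0$,
$$\|X\|\ge c_*/\eta,\qquad\|\nabla^2r(\bar y)\|=\mathcal O(\eta^{-2}),$$
for some $c_*>0$. In particular, $\chi=\infty$.

*Proof.* Let $W_\eta=\nabla^2r(Ax_\eta)$. Its block for a group with value $y_j$ is $(I-y_jy_j^T/\|y_j\|^2)/\|y_j\|$. By homogeneity, $\nabla^2r(\bar y)=\eta^{-2}W_\eta$. By (4), for every $w\ne0$,
$$\|X\|\ge\frac{\|W_\eta Aw\|}{\eta^2\|w\|+\|A^TW_\eta Aw\|}.$$
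It thus suffices to find bounded $w$ for which $W_\eta Aw$ has exact order $\eta$ and $A^TW_\eta Aw=\mathcal O(\eta^2)$.

For (GL), take $x_\eta=(\eta,1,1,1)$ and $w=(0,1,-1,0)$. Then
$$W_\eta Aw=\eta\big((-1,0),(1,0),0\big)+\mathcal O(\eta^2),$$
and $A^T$ annihilates the leading term.

For (TV), index the pixels from the corner $(0,0)$. Take
$$x_{00}=-1,\quad x_{10}=\eta,\quad x_{01}=-\eta,\quad x_{11}=0,\quad x_{20}=x_{02}=1,$$
and give the other pixels distinct fixed values larger than $1$. With $a=\sqrt2-1$, let $w_{00}=-1$, $w_{10}=a\eta$, $w_{01}=-a\eta$, and let $w$ vanish elsewhere.

Only the groups at $(0,0)$, $(1,0)$ and $(0,1)$ meet the support of $w$. Their values are $(1+\eta,1-\eta)$, $(1-\eta,-\eta)$ and $(\eta,1+\eta)$. Using $(a-1)/\sqrt2=-a$, the corresponding blocks of $W_\eta Aw$ are
$$a\eta(-1,1),\qquad a\eta(0,-1),\qquad a\eta(1,0),$$
up to $\mathcal O(\eta^2)$. Under $A^T$ these leading terms cancel at every pixel. ∎

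*Proof of Theorem 5.2.* Let $\mathbf e$ be the constant image of unit norm for (TV), and the fourth coordinate vector for (GL). For $y$ near a positive multiple of $Ax_\eta$ and $t\ge0$, we have $\nabla r(y+tA\mathbf e)=\nabla r(y)$. So a local run can be translated by $t\mathbf e$ together with its loss. Put $g_\eta=-A^T\nabla r(Ax_\eta)$, which tends to $g_0$ as $\eta\to0$.

*Cutoffs.* Fix a smooth $\zeta$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Write $[f]_{o,R}=\zeta((\cdot-o)/R)\,f$. By the product rule there is $c_0$, depending only on $\zeta$, such that
$$f(o)=0,\quad\|\nabla f(o)\|\le L_0R,\quad\|\nabla^2f\|\le L_0\quad\Longrightarrow\quad\|\nabla^2[f]_{o,R}\|\le c_0L_0 .$$
Put $L_0=L/(3c_0)$. For $m\ge1$ let $o_m=2^{-m}\mathbf e$ and $R_m=2^{-m}/10$. The balls $\mathbb B(o_m,2R_m)$ are disjoint and lie in the unit ball.

*A compact set of parameters.* The set of triples $(\iota,\rho,H)$ with $\rho>0$, $H\succeq0$ and $P\succ0$ is a countable union of compact sets $\Omega_m$. Fix $m$. Choose $C$ with $C\ge4/\alpha$ and $C\ge\rho/L_0$ throughout $\Omega_m$, where $\alpha$ and $\beta$ are computed from $H_0=H/\rho$.

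For small $\eta$, Lemma 8.1 shows that Lemma 7.3 applies at $\bar x=\eta^2x_\eta$, with $c=0$, to every triple in $\Omega_m$. By the last claim of Lemma 7.1, the resulting smoothness constant $L'$ is bounded independently of $\eta$ and of the triple.

Apply (16) with $\tau=CL'/\rho$. This gives a local construction that works on a neighborhood of the given triple. Its Hessian bound is $L'/\tau=\rho/C\le L_0$, its center is $\tau\eta^2x_\eta$, and its gradient at the center is $g_\eta$.

Fix $\eta=\eta_m$ so small that all these centers have norm less than $R_m/2$ and $\|g_{\eta_m}-g_0\|\le L_0R_m$. Finitely many of the parameter neighborhoods cover $\Omega_m$. Translate the corresponding constructions by positive multiples of $\mathbf e$, so that their centers $o_{m,i}$ are distinct interior points of $\mathbb B(o_m,R_m)$.

Choose $R_m'$ so that the balls $\mathbb B(o_{m,i},2R_m')$ are disjoint and lie in $\mathbb B(o_m,R_m)$. The parameter neighborhoods do not depend on $\kappa$. We may therefore take $\kappa$ so small that each failing run has $x^k\in\mathbb B(o_{m,i},R_m'/2)$ and $\|z^k\|\le\operatorname{Lip}(r)+1$. Up to a constant, the local loss is $\langle g_{\eta_m},x\rangle+f_{m,i}(x)$, where $f_{m,i}$ and its gradient vanish at $o_{m,i}$ and $\|\nabla^2f_{m,i}\|\le L_0$.

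*Gluing.* With $R_0=1+\|g_0\|/L_0$, define
$$F=[\langle g_0,\cdot\rangle]_{0,R_0}+\sum_m[\langle g_{\eta_m}-g_0,\cdot-o_m\rangle]_{o_m,R_m}+\sum_{m,i}[f_{m,i}]_{o_{m,i},R_m'}.$$
Within each sum the supports are disjoint, so the partial sums have Hessian norm at most $L/3$. They converge in $C^1$ because the radii tend to zero. Thus $F$ is compactly supported and $\nabla F$ is $L$-Lipschitz.

On $\mathbb B(o_{m,i},R_m')$, the function $F$ agrees with the local loss up to a constant. Each failing run therefore satisfies (14) for $F$. These equations determine linearized ADMM, and they determine exact ADMM when $P\succ LI$. ∎

**Remark 8.2.** This $F$ is a nested objective satisfying Assumption 3, with $f_1$ the identity, $f_2=F$ and no noise. Every estimator of Section 6.1 then returns the true gradient. So for (GL), full column rank does not ensure convergence of (2), whatever the batch sizes and the penalty parameter.

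**Remark 8.3.** The failing starting points depend on the parameters, and we do not claim that they have positive measure. Theorem 5.1 decides whether a threshold exists. For fixed $d$, $\alpha$ and $\beta$, it locates the threshold for $\rho/L$ only between the orders $\chi$ and $\chi^2$.
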